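\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Nopt}{\mathcal{N}^*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{A Sharp Speed Limit for Symmetric Multi-Hop Consensus on Large Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast single integrators can reach consensus under static symmetric feedback whose delay grows with the number of hops, in the limit of large networks with degrees at most $d\ge3$. We prove a lower bound on the convergence rate that covers every such network, every number of hops, and gains of either sign. Random $d$-regular networks attain it asymptotically. For each fixed number of hops, the optimum is asymptotically unique: the network must be locally a regular tree, and the gains must approach explicit values in mean square. With three or more hops, some of these gains are repulsive. The bound needs symmetry: on every connected network, we construct average-preserving two-hop gains, in general asymmetric, whose asymptotic rate is the smallest that their delay allows.
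\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{gents} that run a consensus protocol learn more about the network when they listen to distant peers, but relayed measurements are older than direct ones. A designer must therefore decide how many hops the feedback should span and how to weigh each measurement. To judge such a design, one needs to know the best that any design can do.

One line of work studies this trade-off directly. Work~\cite{vanka} relates transmission power to consensus speed on lattices, and~\cite{bjs} shows that sparse architectures can minimize the steady-state variance. Our starting point is the letter by Ballotta and Gupta~\cite{bg}. For a given network and number of hops, they reduce the search for the fastest symmetric gains to a semidefinite program (SDP) and a scalar equation. Their experiments, mostly on $3$- and $4$-regular graphs with $100$ nodes, show that an architecture short of the complete graph can be the fastest. They do not address how much a better network could improve these rates, or what the optimal gains look like.

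A second line of work bounds the spectra of sparse graphs. The Alon--Boppana theorem~\cite{nili} underlies the use of Ramanujan graphs for delay-free consensus with one hop and uniform gains~\cite{kar}. The articles~\cite{bss,st} treat nonnegative one-hop weights. They constrain only the average degree, but their bounds do not reach the Ramanujan value at fixed degree, and~\cite{st} also assumes large girth. Work~\cite{abrs} treats multi-hop graphs with uniform weights. On the constructive side, Chebyshev polynomials of a one-hop matrix are a standard way to accelerate consensus~\cite{montijano,scaman}. Their classical optimality is among polynomials, whereas the controllers in~\cite{bg} have a free gain of either sign on every multi-hop link.

In this paper, we keep the model of~\cite{bg} and optimize over the network as well as the architecture and the gains. We show that, \emph{for static symmetric feedback on large networks with degrees at most $d$, the best convergence rate tends to an explicit limit, and only one local network structure and one gain profile per optimal number of hops can approach it.} For instance, take $d=3$ and one step of delay per hop. The limit evaluates to $0.8975$ and requires five hops, and a typical agent must be pushed \emph{away} from its nearest neighbors. We also show that symmetry is essential: without it, two hops give the asymptotic rate $2/3$ under the same delays, on any connected network.

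The lower bound compares Chebyshev polynomials with the sizes of balls, an idea borrowed from spectral bounds on graph distances~\cite{lps,cfm}. Applied to the gain matrix itself, it needs no hypothesis on signs or girth. Our statement on local structure is a multi-hop, signed counterpart of the theorem that large Ramanujan graphs have few short cycles~\cite{agv}.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:design} states the lower bound, the optimal design, its uniqueness, and the asymmetric construction. Section~\ref{sec:numerics} evaluates the limit for the degrees and delays tested in~\cite{bg}, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Setup}\label{sec:setup}

\subsection{System Model}

\noindent\textbf{Agent Dynamics.}
There are $N\ge2$ agents with stacked state $x(k)\in\mathbb{R}^N$ and dynamics $x(k+1)=x(k)+u(k)$. They are the nodes of a connected simple undirected graph $\G$, called the \emph{network}. We write $A$ for its adjacency matrix, $\dist$ for its hop distance, and $B_m(v)$ for the set of nodes within $m$ hops of $v$. The vector $e_v$ is the $v$th coordinate vector, $\one$ is the all-ones vector, and $J\doteq\one\one^\top/N$.

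\begin{ass}[Bounded degree]\label{ass:degree}
Every node of $\G$ has degree at most $d$, where $d\ge3$ is fixed. We set $q\doteq d-1$.
\end{ass}

In particular,
\begin{equation}\label{eq:moore}
|B_m(v)|\le 1+d\,\frac{q^m-1}{q-1}\le 3q^m .
\end{equation}

\noindent\textbf{Feedback Control.}
The $n$-hop \emph{architecture} links all pairs of nodes at distance at most $n$. Its input $u(k)=-Kx(k-\tau_n)$ gives
\begin{equation}\label{eq:dynamics}
x(k+1)=x(k)-Kx(k-\tau_n).
\end{equation}

\begin{ass}[Delays]\label{ass:delays}
The delays $\tau_1<\tau_2<\cdots$ are fixed positive integers that do not depend on the network.
\end{ass}

\begin{ass}[Feedback gains~\cite{bg}]\label{ass:gains}
The gain matrix belongs to the set $\Kset_n$ of real matrices with $K=K^\top$, $K\one=0$, and $K_{ij}=0$ whenever $\dist(i,j)>n$.
\end{ass}

Agent $i$ thus weighs the delayed difference $x_j-x_i$ by $-K_{ij}$. We call the link \emph{repulsive} if this weight is negative. The three assumptions are in force except in Section~\ref{sec:asym}.

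\subsection{Problem Formulation}

An eigenvalue $\lambda$ of $K$ contributes to~\eqref{eq:dynamics} the roots of $z^{\tau+1}-z^\tau+\lambda$ with $\tau=\tau_n$~\cite[Lemma~1]{bg}. Let $\rho_\tau(\lambda)$ be their largest modulus. The \emph{convergence rate} is
\begin{equation}\label{eq:rate}
R_n(K)\doteq\max\bigl\{\rho_{\tau_n}(\lambda):\lambda\in\sigma(K|_{\one^\perp})\bigr\},
\end{equation}
where $\sigma$ denotes the spectrum. A smaller rate means faster consensus. The design problem of~\cite{bg} is to compute, for a given network,
\[
R_n^*(\G)\doteq\min_{K\in\Kset_n}R_n(K),\qquad R^*(\G)\doteq\min_{n\ge1}R_n^*(\G).
\]
We ask how small these values can be.

\begin{prob}[Speed limit]\label{prob:limit}
Find the limit of $\min_\G R^*(\G)$, where $\G$ ranges over the networks with $N$ nodes and $N\to\infty$ with $dN$ even. Describe the networks, architectures, and gains that approach it.
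\end{prob}

The parity condition only ensures that $d$-regular networks exist. The lower bound and the uniqueness result do not use it.

\section{Control Design}\label{sec:design}

\subsection{Effect of the Delay}

We first find which eigenvalues are compatible with a given rate. For $\kappa\ge1$, let $\phi\in[0,\frac{\pi}{4\tau+2})$ solve
\begin{equation}\label{eq:phi}
\frac{\cos\phi}{\cos((2\tau+1)\phi)}=\kappa ,
\end{equation}
and define
\begin{equation}\label{eq:r}
r_\tau(\kappa)\doteq\frac{\sin(2\tau\phi)}{\sin((2\tau+2)\phi)},\qquad r_\tau(1)\doteq\frac{\tau}{\tau+1}.
\end{equation}
The next lemma is essentially a rescaled form of Kuruklis's stability criterion~\cite{kuruklis}. We include a proof for completeness.

\begin{lemma}[Admissible eigenvalues]\label{lem:delay}
The function $r_\tau$ is a continuous increasing bijection from $[1,\infty)$ to $[\frac{\tau}{\tau+1},1)$, and it is smooth on $(1,\infty)$. If $r=r_\tau(\kappa)$, then
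\begin{equation}\label{eq:interval}
\{\lambda\in\mathbb{R}:\rho_\tau(\lambda)\le r\}=\bigl[r^\tau(1-r),\ \kappa\, r^\tau(1-r)\bigr].
\end{equation}
Moreover, $\rho_\tau(\lambda)\ge\frac{\tau}{\tau+1}$ for every $\lambda\in\mathbb{C}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

We can now write down the answer to Problem~\ref{prob:limit}. For $y>1$, let $\Gamma(y)\doteq(y+1)^2/(y-1)^2$, which decreases from $\infty$ to $1$. Set
\begin{equation}\label{eq:limit}
\bar R_n\doteq r_{\tau_n}\bigl(\Gamma(q^{n/2})\bigr),\qquad \bar R\doteq\min_{n\ge1}\bar R_n .
\end{equation}
Since $\tau_n/(\tau_n+1)<\bar R_n<1$ and $\tau_n\to\infty$, the set $\Nopt$ of minimizers is finite and nonempty.

\subsection{Lower Bound on the Convergence Rate}

Let $T_k$ be the Chebyshev polynomial of degree $k$. It satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k(\frac{y+1/y}{2})=\frac{y^k+y^{-k}}{2}$. We use it to show that well-conditioned gains force every ball of the network to grow quickly.

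\begin{lemma}[Growth of balls]\label{lem:balls}
Let $K\in\Kset_n$ satisfy $\sigma(K|_{\one^\perp})\subseteq[a,\Gamma(y)a]$ with $a>0$ and $y>1$. Then, for every node $v$ and every integer $k\ge1$,
\begin{equation}\label{eq:balls}
\frac{1}{|B_{nk}(v)|}\le\frac1N+\frac{4}{y^{2k}} .
\end{equation}
\end{lemma}
\begin{proof}
Put $b=\Gamma(y)a$ and $Y=((a+b)I-2K)/(b-a)$. This matrix is symmetric, has norm at most $1$ on $\one^\perp$, and satisfies $Y\one=\frac{y+1/y}{2}\one$. Consider
\[
\xi\doteq\frac{2}{y^k+y^{-k}}\,T_k(Y)e_v .
\]
It is supported on $B_{nk}(v)$, its entries sum to $1$, and its component in $\one^\perp$ has norm at most $2y^{-k}$. By the Cauchy--Schwarz inequality, $1/|B_{nk}(v)|\le\|\xi\|^2\le1/N+4y^{-2k}$.
\end{proof}

The constants in~\eqref{eq:moore} and~\eqref{eq:balls} do not depend on $k$. They disappear when we take $k$th roots, which is why the resulting bound is sharp.

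\begin{thm}[Speed limit]\label{thm:lower}
Under Assumptions~\ref{ass:degree}--\ref{ass:gains}, let $N\ge6q^n$ and $k=\lfloor\frac1n\log_q(N/6)\rfloor$. Then
\begin{equation}\label{eq:finite}
R_n^*(\G)\ge r_{\tau_n}\bigl(\Gamma(5^{1/k}q^{n/2})\bigr).
\end{equation}
Consequently, there are constants $C,\delta,N_0>0$, depending only on $d$ and the delays, such that every network with $N\ge N_0$ satisfies
\begin{equation}\label{eq:global}
R^*(\G)\ge\bar R-\frac{C}{\log N}
\end{equation}
and $R_n^*(\G)\ge\bar R+\delta$ for all $n\notin\Nopt$.
\end{thm}
\begin{proof}
If~\eqref{eq:finite} fails, then by continuity there are $K\in\Kset_n$ and $y>5^{1/k}q^{n/2}$ with $R_n(K)\le r_{\tau_n}(\Gamma(y))$. By Lemma~\ref{lem:delay}, the hypothesis of Lemma~\ref{lem:balls} holds. Using~\eqref{eq:moore} and $N\ge6q^{nk}$, we obtain
\[
\frac{1}{3q^{nk}}\le\frac{1}{6q^{nk}}+\frac{4}{25q^{nk}},
\]
which is false. This proves~\eqref{eq:finite}.

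For fixed $n$, the right-hand side of~\eqref{eq:finite} is $\bar R_n-O(1/\log N)$, because $r_{\tau_n}\circ\Gamma$ is smooth. For all but finitely many $n$, Lemma~\ref{lem:delay} gives $R_n^*(\G)\ge\tau_n/(\tau_n+1)\ge(1+\bar R)/2$ on every network. The remaining claims follow from these two facts.
\end{proof}

\subsection{Optimization of Feedback Gains}

The limit is attained by a scaled Chebyshev filter. Define
\begin{gather}
P_n(x)\doteq2q^{n/2}\,T_n\Bigl(\frac{x}{2\sqrt q}\Bigr),\qquad
\beta_n\doteq\frac{\bar R_n^{\tau_n}(1-\bar R_n)}{(q^{n/2}-1)^2},\notag\\
\bar K_n\doteq\beta_n\bigl((q^n+1)I-P_n(A)\bigr).\label{eq:design}
\end{gather}
Since $P_n(d)=q^n+1$, we have $\bar K_n\in\Kset_n$ on every $d$-regular network. Each agent can compute its row from its $n$-hop neighborhood, without knowing any eigenvalue.

We use Friedman's theorem~\cite{friedman,bordenave}: for fixed $d\ge3$ and $\epsilon>0$, a uniformly random simple $d$-regular graph on $N$ nodes satisfies $\|A|_{\one^\perp}\|\le2\sqrt q+\epsilon$ with probability tending to one. For small $\epsilon$, such a graph is connected.

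\begin{thm}[Attainment]\label{thm:upper}
If $\G$ is $d$-regular and $\|A|_{\one^\perp}\|\le2\sqrt q$, then $R_n(\bar K_n)\le\bar R_n$. If $\G$ is a uniformly random $d$-regular graph and $N\to\infty$, then, in probability,
\[
R_n(\bar K_n)\to\bar R_n,\qquad R_n^*(\G)\to\bar R_n,\qquad R^*(\G)\to\bar R,
\]
for each fixed $n$. With probability tending to one, every optimal number of hops for $\G$ belongs to $\Nopt$.
\end{thm}
\begin{proof}
On $[-2\sqrt q,2\sqrt q]$ we have $|P_n|\le2q^{n/2}$. In the first case, $\sigma(\bar K_n|_{\one^\perp})$ therefore lies in
\begin{equation}\label{eq:target}
\bigl[\beta_n(q^{n/2}-1)^2,\ \beta_n(q^{n/2}+1)^2\bigr].
\end{equation}
This is the interval~\eqref{eq:interval} for $r=\bar R_n$, which proves the first claim. In the random case, Friedman's theorem places the spectrum in any prescribed neighborhood of~\eqref{eq:target}, with probability tending to one. As $\rho_{\tau_n}$ is continuous, $R_n(\bar K_n)\le\bar R_n+o(1)$ in probability. Theorem~\ref{thm:lower} supplies the matching lower bounds and excludes $n\notin\Nopt$.
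\end{proof}

Hence the limit in Problem~\ref{prob:limit} equals $\bar R$. We next show that there is essentially no other way to reach it. Call a node $v$ \emph{$\ell$-treelike} if $B_\ell(v)$ induces a tree and all its nodes have degree $d$ in $\G$. For $m\ge1$, define the gain profile
\begin{equation}\label{eq:profile}
g_n(m)\doteq
\begin{cases}
\beta_n, & m=n,\\
-(d-2)\beta_n, & m=n-2,\,n-4,\dots,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}

\begin{thm}[Uniqueness]\label{thm:unique}
Fix $n$. Consider a sequence of networks with $N\to\infty$ and gains $K\in\Kset_n$, under Assumptions~\ref{ass:degree}--\ref{ass:gains}, such that $R_n(K)\to\bar R_n$. Then:
\begin{enumerate}
\item[(i)] for every fixed $\ell$, all but $o(N)$ nodes are $\ell$-treelike;
\item[(ii)] the link weights approach the profile~\eqref{eq:profile}, in the sense that
\begin{equation}\label{eq:unique}
\frac1N\sum_{i\ne j}\bigl(K_{ij}+g_n(\dist(i,j))\bigr)^2\to0 .
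\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

In words, a typical agent is attracted only by agents exactly $n$ hops away. It is repelled by closer agents whose distance has the parity of $n$, and it ignores the rest. By Theorem~\ref{thm:upper}, this also describes the optimal gains of~\cite{bg} on large random regular graphs. Simpler designs thus lose a fixed amount.

\begin{cor}[Restricted gains]\label{cor:restricted}
For each $n\ge3$ there is $\delta_n>0$ such that, on all sufficiently large networks with degrees at most $d$, every $K\in\Kset_n$ without repulsive links has $R_n(K)\ge\bar R_n+\delta_n$. For each $n\ge2$, the same holds for gains that are equal on all links of the $n$-hop architecture.
\end{cor}
\begin{proof}
Otherwise, by~\eqref{eq:finite}, some sequence of such gains has $R_n(K)\to\bar R_n$, and Theorem~\ref{thm:unique} applies. By (i), there are at least $N-o(N)$ ordered pairs at each distance $1,\dots,n$. Without repulsive links, each pair at distance $n-2$ contributes at least $\beta_n^2$ to the sum in~\eqref{eq:unique}, a contradiction. A common weight would have to tend both to $g_n(n)=\beta_n$ and to $g_n(n-1)=0$, which is impossible.
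\end{proof}

\subsection{The Role of Symmetry}\label{sec:asym}

Symmetry guarantees that~\eqref{eq:dynamics} preserves the average of the states, but $K^\top\one=0$ is enough for that. Call an $n$-hop gain matrix \emph{balanced} if $K\one=K^\top\one=0$. Its rate is still given by~\eqref{eq:rate}, as one sees by triangularizing $K|_{\one^\perp}$. For balanced gains, the obstruction of Theorem~\ref{thm:lower} vanishes at two hops.

\begin{thm}[Balanced two-hop gains]\label{thm:asym}
Let $\G$ be any connected network, with no bound on its degrees, and let $H=\min_i\max_j\dist(i,j)$ be its radius. There is an explicit real matrix $W$, with $W_{ij}=0$ whenever $\dist(i,j)>2$, such that
\begin{equation}\label{eq:deadbeat}
W\one=W^\top\one=\one,\qquad W^{2H}=J .
\end{equation}
With $\tau=\tau_2$, the balanced gains $K=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}(I-W)$ have rate $R_2(K)=\tau_2/(\tau_2+1)$. No balanced gains on any architecture with $n\ge2$ have a smaller rate.
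\end{thm}
\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

Directed Laplacians with equal nonzero eigenvalues appear in~\cite{nm}, where the average need not be preserved. Exact averaging in $2H$ steps is known for time-varying one-hop matrices that gather and distribute along a tree; see~\cite{hjov}. The matrix $W$ performs both phases with constant weights. Its design was guided by merging nodes with equal rows or columns, as in the state amalgamations of symbolic dynamics~\cite{lm}.

\begin{rem}[One hop is not enough]
On a tree with $N\ge3$, no balanced one-hop gains have rate $\tau_1/(\tau_1+1)$. Indeed, summing the rows and the columns of $K$ on one side of an edge $(i,j)$ gives $K_{ij}=K_{ji}$. By~\eqref{eq:interval} with $\kappa=1$, that rate would make $K$ a nonzero multiple of $I-J$, which uses all links.
\end{rem}

\begin{rem}[Transients]
Theorem~\ref{thm:asym} concerns the asymptotic rate~\eqref{eq:rate} only. The entries of $W$ can be of order $N$, so the transient can be large.
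\end{rem}

\section{Numerical Evaluation}\label{sec:numerics}

Computing~\eqref{eq:limit} takes one scalar equation~\eqref{eq:phi} for each candidate $n$. Table~\ref{tab:rates} lists the results for the degrees and delay laws used in~\cite{bg}. Every omitted $n$ is excluded because $\tau_n/(\tau_n+1)$ already exceeds the minimum of its column. None of the theorems depends on these evaluations.

\begin{table}[t]
\centering
\caption{Limiting rates $\bar R_n$ to four decimals, with $\bar R$ in bold.}
\label{tab:rates}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{$d=3$} & \multicolumn{2}{c}{$d=4$}\\
$n$ & $\tau_n=n$ & $\tau_n=n^2$ & $\tau_n=n$ & $\tau_n=n^2$\\ \hline
1 & 0.9714 & 0.9714 & 0.9330 & 0.9330\\
2 & 0.9375 & \textbf{0.9645} & 0.8734 & \textbf{0.9273}\\
3 & 0.9144 & 0.9675 & 0.8509 & 0.9423\\
4 & 0.9021 & 0.9723 & \textbf{0.8500} & --\\
5 & \textbf{0.8975} & 0.9770 & 0.8585 & --\\
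6 & 0.8979 & -- & -- & --\\
7 & 0.9010 & -- & -- & --\\
8 & 0.9057 & -- & -- & --
\end{tabular}
\end{table}

Two comparisons under linear delays are close. For $d=3$, the solutions of~\eqref{eq:phi} are $\phi\approx0.096548$ at $n=5$ and $\phi\approx0.071002$ at $n=6$. For $d=4$, they are $\phi\approx0.15724$ at $n=3$ and $\phi\approx0.09781$ at $n=4$.

For $d=3$ and $\tau_n=n$, the design~\eqref{eq:design} gives a $5$-treelike agent $i$ the input
\[
u_i=\beta_5\!\!\sum_{\dist(i,j)=5}\!\!(x_j-x_i)\;-\;\beta_5\!\!\sum_{\dist(i,j)\in\{1,3\}}\!\!(x_j-x_i),
\]
where $\beta_5\approx0.00275$ and all states are delayed by five steps. Of its $93$ available links, $48$ are attractive, $15$ are repulsive, and $30$ are unused.

With fully optimized gains and $N=100$, work~\cite{bg} reports five hops for $d=3$ with linear delays, two hops for $d=3$ with quadratic delays, and three hops for $d=4$ with linear delays. The first two choices remain optimal on large random regular networks, while the third changes to four hops. The bound~\eqref{eq:finite} says little at $N=100$, so the table is not a prediction of the rates in those experiments.

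\section{Conclusion}\label{sec:conclusion}

For static symmetric feedback on large networks of bounded degree, no choice of network, architecture, and gains improves on the rate~\eqref{eq:limit} by a fixed amount. Random regular networks approach this rate, and doing so determines the local structure of the network and the gains. Balanced asymmetric gains escape the bound with two hops. We leave open the exact limits for gains without repulsive links and for asymmetric gains with uniformly bounded transients.

\appendices

\section{Proof of Lemma~\ref{lem:delay}}\label{app:delay}

The point $\tau/(\tau+1)$ is a zero of the derivative of $z^{\tau+1}-z^\tau+\lambda$. By the Gauss--Lucas theorem it lies in the convex hull of the roots, which gives the last claim.

\noindent\textbf{Monotonicity.}
Let $m=2\tau+1$ and $0<\phi<\pi/(2m)$. The functions $\cos\phi/\cos m\phi$ and $Q(\phi)\doteq\tan m\phi/\tan\phi$ have logarithmic derivatives
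\[
m\tan m\phi-\tan\phi>0,\qquad \frac{2m}{\sin2m\phi}-\frac{2}{\sin2\phi}>0 .
\]
They increase from $1$ to $\infty$ and from $m$ to $\infty$, respectively. The ratio in~\eqref{eq:r} equals $(Q-1)/(Q+1)$. The stated properties of $r_\tau$ follow.

\noindent\textbf{Roots on a circle.}
Let $\kappa>1$, $r=r_\tau(\kappa)$, and $\psi(z)=z^\tau(1-z)$. The roots are the solutions of $\psi(z)=\lambda$. If $\lambda\le0$, there is a real root $z\ge1$, so we only consider $\lambda>0$.

Put $z=re^{\mathrm{i}t}$ with $t\in[0,\pi]$. Then $|\psi(z)|$ is strictly increasing in $t$. The argument $\vartheta(t)\doteq\tau t+\arg(1-z)$ of $\psi(z)$ satisfies
\begin{equation}\label{eq:arg}
\vartheta'(t)=\Re\frac{z\psi'(z)}{\psi(z)}=\tau+\frac12-\frac{1-r^2}{2|1-z|^2}.
\end{equation}
Thus $\vartheta$ is strictly convex, with $\vartheta(0)=0$, $\vartheta'(0)=\tau-\frac{r}{1-r}<0$, and $\vartheta(\pi)=\tau\pi$. It has a unique zero $\theta\in(0,\pi)$. We have $-\pi/2<\vartheta<0$ on $(0,\theta)$ and $\vartheta'>0$ on $[\theta,\pi]$.

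Up to conjugation, a root can therefore lie on $|z|=r$ only at $t=0$ or at some $t\ge\theta$. By~\eqref{eq:arg}, such a root is simple. Since $\mathrm{d}\log z/\mathrm{d}\log\lambda=\psi/(z\psi')$, the derivative of its modulus with respect to $\lambda$ has the sign of $\vartheta'(t)$.

At $\lambda=0$, exactly one root lies outside the circle. As $\lambda$ grows, it enters at $\lambda=\psi(r)$. All other crossings are exits, and the first occurs at $\lambda=\psi(re^{\mathrm{i}\theta})$. The set in~\eqref{eq:interval} is hence $[\psi(r),\psi(re^{\mathrm{i}\theta})]$.

\noindent\textbf{Endpoints.}
The angle $\theta$ is the first positive zero of $\Im\psi(re^{\mathrm{i}t})=r^\tau(\sin\tau t-r\sin(\tau+1)t)$. By the monotonicity above, $\theta=2\phi$. Substituting $r=\sin\tau\theta/\sin(\tau+1)\theta$ gives
\[
\frac{\psi(re^{\mathrm{i}\theta})}{\psi(r)}=\frac{\sin\theta}{\sin(\tau+1)\theta-\sin\tau\theta}=\frac{\cos\phi}{\cos m\phi}=\kappa .
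\]
This proves~\eqref{eq:interval} for $\kappa>1$. Intersecting these nested sets as $\kappa\downarrow1$ gives the case $\kappa=1$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

We first deduce the local structure of the network from the growth of its balls. We then identify the average gain at each distance. Finally, applying the same argument at range $2n$ shows that the gains do not fluctuate around these averages.

By Lemma~\ref{lem:delay}, for large $N$ we can write $R_n(K)=r_{\tau_n}(\Gamma(y))$ with $y\to q^{n/2}$. The spectrum of $K|_{\one^\perp}$ lies in an interval $[a,\Gamma(y)a]$ whose endpoints tend to those of~\eqref{eq:target}.

\noindent\textbf{Local structure.}
For each fixed $k$, Lemma~\ref{lem:balls} gives $|B_{nk}(w)|\ge q^{nk}/5$ for all nodes $w$ once $N$ is large. Hence
\[
Z(w)\doteq\sum_v q^{-\dist(v,w)}=\Bigl(1-\frac1q\Bigr)\sum_{m\ge0}\frac{|B_m(w)|}{q^m}
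\]
satisfies $\min_wZ(w)\to\infty$.

Fix a node $v$ and a breadth-first spanning tree rooted at $v$. Call a node \emph{deficient} if its degree in this tree is less than $d$. Embed the tree in the infinite $d$-regular tree. For each deficient node $u$, choose a child of $u$ in the infinite tree that is missing from the embedded one. No chosen child descends from another, so a ray from the root meets at most one of them. A uniformly random ray meets the one below $u$ with probability $d^{-1}q^{-\dist(v,u)}$. Therefore
\begin{equation}\label{eq:kraft}
\sum_{u\text{ deficient}}q^{-\dist(v,u)}\le d .
\end{equation}

Let $\mathcal{D}$ be the set of nodes that are not $\ell$-treelike. For $w\in\mathcal{D}$, the ball $B_\ell(w)$ contains a deficient node $u$. Otherwise, every node of the ball would have degree $d$ and all its edges would belong to the spanning tree, making $w$ $\ell$-treelike. Each $u$ serves at most $3q^\ell$ nodes $w$, and $q^{-\dist(v,w)}\le q^\ell q^{-\dist(v,u)}$. So~\eqref{eq:kraft} yields
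\[
\sum_{w\in\mathcal{D}}q^{-\dist(v,w)}\le3dq^{2\ell}.
\]
The set $\mathcal{D}$ does not depend on $v$. Summing over $v$ gives $|\mathcal{D}|\min_wZ(w)\le3dq^{2\ell}N$. Thus $|\mathcal{D}|=o(N)$, which is (i).

\noindent\textbf{Polynomials of the tree.}
Define $F_0=1$, $F_1=x$, $F_2=x^2-d$, and $F_{j+1}=xF_j-qF_{j-1}$ for $j\ge2$. By induction, if $v$ is $j$-treelike, then $F_j(A)e_v$ is the indicator of the nodes at distance $j$ from $v$. There are $F_j(d)$ such nodes.

Let $\nu$ be the spectral measure of the infinite $d$-regular tree at a node. This is the Kesten--McKay law, whose support is $[-2\sqrt q,2\sqrt q]$~\cite{mckay}. Since distinct spheres of the tree are disjoint,
\begin{equation}\label{eq:orth}
\int F_iF_j\,\mathrm{d}\nu=
\begin{cases}F_j(d),&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
Write $\langle X\rangle\doteq\tr(X)/N$ and $t_m(x)\doteq T_m(x/(2\sqrt q))$. When $\|X\|$ is bounded, any $o(N)$ diagonal entries contribute $o(1)$ to $\langle X\rangle$. As $\|A\|\le d$, expanding in the $F_j$ and using (i) shows that
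\begin{equation}\label{eq:km}
\langle f(A)\rangle\to\int f\,\mathrm{d}\nu\quad\text{for every polynomial }f .
\end{equation}

\begin{lemma}[Averages of extremal matrices]\label{lem:radial}
Fix $m\ge1$. Along a sequence of networks satisfying (i), let $X$ be real and symmetric, with $X_{ij}=0$ for $\dist(i,j)>m$, $X\one=t_m(d)\one$, and $\|X|_{\one^\perp}\|\le1+o(1)$. Then $\langle Xf(A)\rangle\to\int t_mf\,\mathrm{d}\nu$ for every real polynomial $f$.
\end{lemma}
\begin{proof}
The norm of $X$ is bounded. It therefore suffices to prove the claim along any subsequence on which $\langle XF_j(A)\rangle\to c_j$ for $0\le j\le m$. For $j>m$, the diagonal of $XF_j(A)$ vanishes at $j$-treelike nodes, so $\langle XF_j(A)\rangle\to0$. Put $p\doteq\sum_{j=0}^mc_jF_j/F_j(d)$. By~\eqref{eq:orth} and linearity,
\[
\langle Xf(A)\rangle\to\int pf\,\mathrm{d}\nu\quad\text{for every polynomial }f .
\]
It remains to show that $p=t_m$.

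At an $m$-treelike node, the diagonal entry of $X\sum_{j=0}^mF_j(A)$ is a full row sum of $X$. Hence $p(d)=\sum_jc_j=t_m(d)$.

Next, write $X=X_0+t_m(d)J$ with $\|X_0\|\le1+o(1)$. Since $f(A)^2$ is positive semidefinite and $J$ is a rank-one projection,
\[
|\langle Xf(A)^2\rangle|\le(1+o(1))\langle f(A)^2\rangle+O(1/N).
\]
In the limit, $|\int pf^2\,\mathrm{d}\nu|\le\int f^2\,\mathrm{d}\nu$. By the Weierstrass theorem this extends to all continuous $f$, so $|p|\le1$ on $[-2\sqrt q,2\sqrt q]$.

We conclude with Chebyshev's classical extremal argument. Let $L_0,\dots,L_m$ be the Lagrange basis for the points $x_i=2\sqrt q\cos(i\pi/m)$. As $d>2\sqrt q$, the value $L_i(d)$ is nonzero with sign $(-1)^i=t_m(x_i)$. Thus
\[
p(d)=\sum_ip(x_i)L_i(d)\le\sum_i|L_i(d)|=t_m(d).
\]
Equality forces $p(x_i)=t_m(x_i)$ for all $i$, and so $p=t_m$.
\end{proof}

\noindent\textbf{Doubling the range.}
Let
\[
M\doteq\frac{(q^n+1)I-K/\beta_n}{2q^{n/2}} .
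\]
Then $M\one=t_n(d)\one$, and the location of the spectrum of $K$ gives $\|M|_{\one^\perp}\|\le1+o(1)$. Lemma~\ref{lem:radial} with $m=n$ and $f=t_n$ yields $\langle Mt_n(A)\rangle\to\int t_n^2\,\mathrm{d}\nu$.

Because $t_{2n}=2t_n^2-1$, the matrix $2M^2-I$ satisfies the hypotheses of Lemma~\ref{lem:radial} with $m=2n$. Taking $f=1$ yields $\langle M^2\rangle\to\int t_n^2\,\mathrm{d}\nu$. By~\eqref{eq:km}, $\langle t_n(A)^2\rangle$ has the same limit. Expanding the square gives
\[
\bigl\langle(M-t_n(A))^2\bigr\rangle\to0 .
\]
Equivalently, $\|K-\bar K_n\|_F^2=o(N)$ in Frobenius norm, where $\bar K_n$ is given by~\eqref{eq:design} even if the network is not regular.

\noindent\textbf{Entries of $\bar K_n$.}
The recurrences of $F_j$ and $P_j$ give
\begin{align*}
\sum_{j\ge0}F_js^j&=\frac{1-s^2}{1-xs+qs^2},\\
1+\sum_{j\ge1}P_js^j&=\frac{1-qs^2}{1-xs+qs^2}.
\end{align*}
The second series is the first multiplied by $1-(q-1)(s^2+s^4+\cdots)$. Therefore
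\[
P_n=F_n-(d-2)\sum_{1\le i\le n/2}F_{n-2i}.
\]
If $j$ is $n$-treelike, it follows that $[\bar K_n]_{ij}=-g_n(\dist(i,j))$ for all $i\ne j$. Each of the other $o(N)$ columns contributes $O(1)$ to the sum in~\eqref{eq:unique}, by~\eqref{eq:moore} and the boundedness of $\|K\|$. This proves (ii).\hfill$\square$

\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

\noindent\textbf{Construction.}
Take a breadth-first spanning tree of depth $H$ with root $o$. Let $S_v$ consist of $v$ and its descendants, and let $s_v=|S_v|$. For every node $v$ that has children, select one child $v'$ and set
\[
\pi_v\doteq\frac{e_v+(s_v-1)e_{v'}}{s_v}.
\]
If $v$ has no children, set $\pi_v\doteq e_v$.

Give each node one of two types. The root has type~I. The selected child of $v$ has the type opposite to that of $v$, and the other children have the type of $v$. Put $(\omega_v,\eta_v)=(e_v,\pi_v)$ for type~I and $(\omega_v,\eta_v)=(\pi_v,e_v)$ for type~II. With $c$ ranging over the children of $v$, and $\one_S$ denoting the indicator of $S$, define
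\begin{align*}
\alpha_v&\doteq\one_{S_v}-s_v\omega_v, & a_v&\doteq\alpha_v-\textstyle\sum_c\alpha_c,\\
\gamma_v&\doteq\one_{S_v}-s_v\eta_v, & b_v&\doteq\gamma_v-\textstyle\sum_c\gamma_c .
\end{align*}
These four vectors are supported on $S_v$ and have zero sum. They vanish if $v$ has no children. The matrix is
\begin{equation}\label{eq:W}
W\doteq N\omega_o\eta_o^\top+\sum_v\bigl(a_v\eta_v^\top+\omega_vb_v^\top\bigr).
\end{equation}
Exchanging the two types transposes $W$ and swaps $\alpha_v$ with $\gamma_v$. We use this symmetry freely, since nothing below depends on the type of the root. By telescoping, $W\one=N\omega_o+\alpha_o=\one$, and likewise $W^\top\one=\one$.

\noindent\textbf{Range.}
The first term of~\eqref{eq:W} involves only $o$ and $o'$. Let $v$ have type~I. Its only child of type~II is $v'$. Hence $a_v=e_v+\sum_cs_c\omega_c-s_ve_v$ is supported on $v$, its children, and the selected child of $v'$, if any. All these nodes are within two hops of both $v$ and $v'$, which carry $\eta_v$. Also, $\omega_v=e_v$, while $b_v=e_v+\sum_cs_c\eta_c-s_v\eta_v$ is supported within two hops of $v$. Type~II is symmetric. Thus $W_{ij}=0$ whenever $\dist(i,j)>2$.

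\noindent\textbf{Orthogonality.}
We claim that $\alpha_u^\top\gamma_v=0$ for all $u$ and $v$. This is clear when $S_u$ and $S_v$ are disjoint. For $u=v$,
\[
\alpha_v^\top\gamma_v=-s_v+s_v^2\,e_v^\top\pi_v=0 .
\]
If $u$ is a proper descendant of $v$, then $\alpha_u^\top\gamma_v=-s_v\alpha_u^\top\eta_v$. The support of $\eta_v$ meets $S_u$ only if $v$ has type~I and $u=v'$, and then only at $u$. In that case $u$ has type~II, so $[\alpha_u]_u=1-s_u[\pi_u]_u=0$. The case where $v$ is a proper descendant of $u$ is symmetric.

\noindent\textbf{Powers of $W$.}
Let $\xi$ be orthogonal to every $\gamma_v$, and let $\bar\xi_v$ be its mean over $S_v$. Then $b_v^\top\xi=0$ and $\eta_v^\top\xi=\bar\xi_v$. Writing $p(v)$ for the parent of $v$, we obtain
\begin{equation}\label{eq:action}
W\xi=\bar\xi_o\one+\sum_{v\ne o}\bigl(\bar\xi_v-\bar\xi_{p(v)}\bigr)\alpha_v .
\end{equation}
This applies to $\xi=\alpha_u$, for which $\bar\xi_v=0$ unless $v$ is a proper descendant of $u$. So $W\alpha_u$ is a combination of vectors $\alpha_v$ with $v$ strictly deeper than $u$. These vectors vanish at depth $H$. Hence $W^{H-j}\alpha_u=0$ when $u$ has depth $j$. By symmetry, $(W^\top)^H\gamma_v=0$ for every $v$.

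Now take any $x$ and put $\xi=W^Hx$. This vector is orthogonal to every $\gamma_v$ and has the same mean as $x$. Multiplying~\eqref{eq:action} by $W^{H-1}$ annihilates the sum and leaves $W^{2H}x=Jx$. This proves~\eqref{eq:deadbeat}.

\noindent\textbf{Rate.}
By~\eqref{eq:deadbeat}, $W$ is nilpotent on $\one^\perp$. All eigenvalues of $K|_{\one^\perp}$ therefore equal $\tau^\tau/(\tau+1)^{\tau+1}$. Lemma~\ref{lem:delay} with $\kappa=1$ gives $R_2(K)=\tau_2/(\tau_2+1)$. By the last claim of that lemma, any balanced gains with $n\ge2$ have rate at least $\tau_n/(\tau_n+1)\ge\tau_2/(\tau_2+1)$.\hfill$\square$

\end{document}
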